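# The number of copies per example needed for PAC-learning functions of quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a concept is a function of a quantum state, each training example may contain several copies of that state. With too few copies, no number of examples is enough. In this work, we determine how many copies are needed in a Hilbert space of finite dimension $n$. We first characterize the learnable concept classes by the positivity of an angle $\theta$, which implies that no infinite class is learnable. For every learnable class, we then show that accuracy $\epsilon$ requires $(1/\Gamma+o(1))\ln(1/\epsilon)$ copies per example, where $\Gamma$ is given by Siciak's extremal function. Below this threshold the sample complexity is infinite, and above it the sample complexity is polynomial in $1/\epsilon$. In the worst case, the threshold is $\Theta((n+\ln(1/\epsilon))/\theta)$, although distinguishing two states at angle $\theta$ takes order $1/\theta^2$ copies. We also determine the worst-case trade-off between copies and examples, up to constants in the exponent.

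## 1 Introduction

In Valiant's Probably Approximately Correct (PAC) framework [1], a learner receives labeled examples from an unknown distribution and must reach error $\epsilon$ with probability $1-\delta$. A sequence of works [2, 3, 4] established that $\Theta((d+\ln(1/\delta))/\epsilon)$ examples are necessary and sufficient for a class of VC-dimension $d$. The answer is the same when classical examples are supplied in superposition [5].

A second resource appears when the instances themselves are quantum states [6, 7]. The learner cannot read an instance, and can only measure the $k$ copies of it that come with the label. Pérez-Guijarro [8] recently studied the sample complexity of this model, mainly for $k=1$, and proved two results about general $k$. On a domain of $N$ states with pairwise angles at least $\theta$, the classical sample complexity is recovered with $k=O(\theta^{-2}\ln N)$. In contrast, some classes of finite VC-dimension cannot be learned even if $k$ depends on $\epsilon$ and $\delta$.

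In this work, we take $k$ as the quantity to be minimized, and ask for the smallest $k$ at which a given class can be learned at all. We call it the *copy complexity* of the class. We determine when it is finite, when it stays bounded as $\epsilon\to0$, and its leading constant on the scale $\ln(1/\epsilon)$. We also find its worst-case order, and the number of examples that must be paid for using few copies. Each resource is thus understood in terms of the other: more examples can compensate for a quadratic reduction in the dependence of $k$ on $1/\theta$, and for nothing beyond that.

The closest classical results concern a population of $t$ coins, each tossed $k$ times. The distribution of their biases can be estimated to Wasserstein error $\Theta(1/k)$ when $t$ is very large [9], and to error $\Theta(1/\sqrt{k\ln t})$ in an intermediate range [10]. Our trade-off has this shape, and we borrow the method of moment matching and polynomial approximation from that literature (see also [11]). Those results do not cover the dependence on the dimension, the logarithmic dependence on $\epsilon$, or thresholds for individual classes. On the quantum side, Yao et al. [12] compare ensembles of $N$ states through their $k$-th moments, and show that full discriminative power is reached at order $k\approx N$.

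Section 2 fixes the model, and Section 3 characterizes the learnable classes. Section 4 gives the exact asymptotics of the copy complexity. Section 5 treats the trade-off with the number of examples, and Section 6 considers finite domains. We conclude in Section 7. The longer proofs are in the appendices.

## 2 Notation and Definitions

Let $\mathcal H=\mathbb C^n$ with $2\le n<\infty$, and let $S(\mathcal H)$ be its set of pure states. We write $P_\psi=|\psi\rangle\langle\psi|$. The angle $\angle(\psi,\phi)=\arccos|\langle\psi|\phi\rangle|$ makes $S(\mathcal H)$ a compact metric space. Under the Haar probability measure $d\phi$, an open ball $B(\psi,r)$ with $r\le\pi/2$ has measure $(\sin r)^{2(n-1)}$. The symmetric subspace of $\mathcal H^{\otimes k}$ has dimension

$$s_k=\binom{k+n-1}{n-1}\le\Big(e+\frac{ek}{n-1}\Big)^{n-1}.\tag{1}$$

We denote by $\mathcal P_k$ the space of functions $p(\psi)=\operatorname{Tr}(H P_\psi^{\otimes k})$ with $H$ Hermitian. These are the real polynomials of degree at most $k$ in the entries of $P_\psi$, and we call them simply polynomials. The Chebyshev polynomials are denoted by $T_j$.

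A concept class $\mathcal C$ is a set of Borel functions $c:\mathcal X\to\{0,1\}$ on a Borel set $\mathcal X\subseteq S(\mathcal H)$. Following [8, Section 6], an example is a pair $(|\psi\rangle^{\otimes k},c(\psi))$ with $\psi\sim D$, so its density matrix is

$$\sigma^c_{D,k}=\mathbb E_{\psi\sim D}\big[P_\psi^{\otimes k}\otimes|c(\psi)\rangle\langle c(\psi)|\big].$$

A learner performs an arbitrary measurement on $t$ examples and outputs a function $h:\mathcal X\to\{0,1\}$, which need not belong to $\mathcal C$. It is an $(\epsilon,\delta)$-learner if, for all $c\in\mathcal C$ and all $D$, the error $\operatorname{dist}_D(h,c)=D(h\ne c)$ is at most $\epsilon$ with probability at least $1-\delta$. The least possible $t$ is $t^{(k)}_{\mathcal C}(\epsilon,\delta)$, which may be infinite. We always assume $0<\epsilon,\delta<1/2$.

**Definition 1.** The *copy complexity* of $\mathcal C$ is

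$$k_{\mathcal C}(\epsilon,\delta)=\inf\{k\ge1:\ t^{(k)}_{\mathcal C}(\epsilon,\delta)<\infty\}.$$

The class is *learnable* if $k_{\mathcal C}(\epsilon,\delta)<\infty$ for all $\epsilon$ and $\delta$.

Most of our lower bounds use the standard two-point argument. Call $(D,c)$ and $(D',c')$ *incompatible* if no hypothesis has error at most $\epsilon$ for both. The event $\operatorname{dist}_D(h,c)\le\epsilon$ then has probability at least $1-\delta$ under the first pair and at most $\delta$ under the second. The trace distance is subadditive on tensor products, so every $(\epsilon,\delta)$-learner satisfies

$$t\,\big\|\sigma^c_{D,k}-\sigma^{c'}_{D',k}\big\|_1\ge2(1-2\delta).\tag{2}$$

## 3 Characterization of the Learnable Concept Classes

If all examples come from a very small set, the learner sees which labels occur there and almost nothing else. This motivates the following definition.

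**Definition 2.** A set $U\subseteq\mathcal X$ is *ambiguous* if two concepts of $\mathcal C$ restrict to distinct non-constant functions on $U$. The *resolution* $\theta_{\mathcal C}$ is the infimum of the diameters of the ambiguous sets, or $\pi/2$ if there are none.

**Theorem 1.** *A class $\mathcal C$ is learnable if and only if $\theta_{\mathcal C}>0$. If $\theta_{\mathcal C}=0$, then $k_{\mathcal C}(\epsilon,\delta)=\infty$ for all $\epsilon,\delta<1/2$. In particular, every learnable class is finite.*

*Proof.* Let $c,c'$ be distinct and non-constant on $U$. Choose $x,x_1,x_2\in U$ with

$$c(x)\ne c'(x),\qquad c(x_1)\ne c(x),\qquad c'(x_2)\ne c'(x).$$

Let $D$ and $D'$ be uniform on $\{x,x_1\}$ and $\{x,x_2\}$, respectively. Both give mass $1/2$ to $x$, so $(D,c)$ and $(D',c')$ are incompatible. Both example states are within $k\operatorname{diam}U$ of $P_x^{\otimes k}\otimes I/2$ in trace norm. Hence (2) gives $tk\operatorname{diam}U\ge1-2\delta$. If $\theta_{\mathcal C}=0$, no finite $t$ and $k$ satisfy this for all ambiguous $U$.

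If $\theta_{\mathcal C}>0$, learnability follows from Theorem 3(ii) below, whose proof does not use the present theorem. Moreover, compactness gives a cover of $\mathcal X$ by finitely many sets of diameter less than $\theta_{\mathcal C}$. The class has at most three restrictions to each of them, so it is finite. ∎

The opposite pairs of [8] are exactly the ambiguous sets with two elements. The obstruction found there, namely opposite pairs with overlap tending to $1$, is therefore a special case of $\theta_{\mathcal C}=0$. It is not the only case. Consider the fidelity thresholds

$$c_a(\psi)=\mathbb 1\{|\langle0|\psi\rangle|^2\ge a\},\qquad 0<a<1,\tag{3}$$

on $\mathcal X=S(\mathcal H)$. They have VC-dimension $1$ and no opposite pair, but no infinite family of them is learnable. Finite dimension is essential in Theorem 1, since an infinite orthonormal domain reproduces classical learning.

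## 4 Exact Asymptotics of the Copy Complexity

Given enough examples with $k$ copies, the learner knows the average of every polynomial of degree $k$ over the states of each label. It can detect a small mass at a state $x$ if some polynomial is much larger at $x$ than on the states that could hide it. For $A\subseteq S(\mathcal H)$, we therefore define

$$\Phi_k(A,x)=\sup\{p(x):\ p\in\mathcal P_k,\ |p|\le1\text{ on }A\},\qquad V_A(x)=\sup_{k\ge1}\frac1k\ln\Phi_k(A,x).$$

Both quantities may be infinite, and they are so for $A=\emptyset$. If the closure of $A$ is regarded as a set of Hermitian matrices, then $V_A$ is the logarithm of Siciak's extremal function [13], also known as the pluricomplex Green function with pole at infinity [14]. Our proofs use only the definition above.

For two distinct concepts $c,c'$ and $y\in\{0,1\}$, let

$$A_y(c,c')=\{\psi\in\mathcal X:c(\psi)=c'(\psi)=y\},\qquad E(c,c')=\overline{\{\psi\in\mathcal X:c(\psi)\ne c'(\psi)\}},$$

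where the closure is taken in $S(\mathcal H)$. The constant that governs the copy complexity is

$$\Gamma_{\mathcal C}=\inf_{c\ne c'}\ \inf_{x\in E(c,c')}\ \max_{y\in\{0,1\}}V_{A_y(c,c')}(x)\ \in[0,\infty].$$

**Theorem 2.** *Let $\mathcal C$ be a learnable class with at least two concepts.*

*(i) If $t^{(k)}_{\mathcal C}(\epsilon,\delta)<\infty$, then $k\,\Gamma_{\mathcal C}\ge\ln(1/\epsilon-1)$. In particular, $\Gamma_{\mathcal C}>0$.*

*(ii) For every $0<g<\Gamma_{\mathcal C}$ there is a constant $K=K(\mathcal C,g)$ such that $t^{(k)}_{\mathcal C}(\epsilon,\delta)\le K\epsilon^{-K}\ln(1/\delta)$ whenever $k\ge g^{-1}\ln(1/\epsilon)+K$.*

*Consequently, for every $\delta<1/2$,*

$$\lim_{\epsilon\to0}\frac{k_{\mathcal C}(\epsilon,\delta)}{\ln(1/\epsilon)}=\frac1{\Gamma_{\mathcal C}}.$$

*Proof.* See Appendix A. ∎

The transition is thus sharp. With $k=\lceil\kappa\ln(1/\epsilon)\rceil$ copies and small $\epsilon$, the sample complexity is infinite for $\kappa<1/\Gamma_{\mathcal C}$ and polynomial for $\kappa>1/\Gamma_{\mathcal C}$. For a pair of thresholds (3), the constant has a closed form.

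**Proposition 1.** *Let $\mathcal C=\{c_a,c_b\}$ with $0<a<b<1$. In every dimension $n$,*

$$k_{\mathcal C}(\epsilon,\delta)=(1+o(1))\,\frac{\ln(1/\epsilon)}{2\operatorname{artanh}\sqrt{b-a}}\qquad(\epsilon\to0).$$

*Proof.* See Appendix B. ∎

For comparison, suppose that $a$ and $b$ are near $1/2$ and $\gamma=b-a$ is small. Estimating the fidelity of one example to within $\gamma$ takes order $\gamma^{-2}$ copies, whereas the leading constant in Proposition 1 is about $\frac12\gamma^{-1/2}$.

We can also decide when a single value of $k$ works for every accuracy. Let $Z(A)$ be the Zariski closure of $A$, that is, the set of states at which every polynomial vanishing on $A$ also vanishes.

**Proposition 2.** *For a learnable class, $k_{\mathcal C}(\epsilon,\delta)$ is bounded as $\epsilon\to0$ if and only if*

$$E(c,c')\cap Z(A_0(c,c'))\cap Z(A_1(c,c'))=\emptyset\qquad\text{for all }c\ne c'.$$

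*Proof.* See Appendix C. ∎

## 5 Trade-off Between Copies and Examples

Theorem 2 concerns a fixed class as $\epsilon\to0$. We next give bounds that are uniform in the dimension, the resolution and the accuracy. Put

$$m=n-1+\ln\frac1\epsilon,\qquad R=(n-1)\ln\frac1\theta+\ln\frac1\epsilon .$$

**Theorem 3.** *There are absolute constants $c_L,c_U>0$ such that the following hold for all $n\ge2$, $0<\theta\le1/100$ and $\epsilon\le1/8$.*

*(i) If $k\le m/(10\theta)$, some class of two concepts with $\theta_{\mathcal C}\ge\theta$ has $t^{(k)}_{\mathcal C}(\epsilon,\delta)=\infty$.*

*(ii) If $k\ge c_Um/\theta$, every class with $\theta_{\mathcal C}\ge\theta$ satisfies*

$$t^{(k)}_{\mathcal C}(\epsilon,\delta)\le\exp\Big[c_U\Big(\frac{m^2}{k\theta^2}+R\Big)\Big]\ln\frac1\delta .$$

*(iii) For every $k$ and every $\delta\le1/100$, some class with $\theta_{\mathcal C}\ge\theta$ satisfies*

$$t^{(k)}_{\mathcal C}(\epsilon,\delta)\ge\exp\Big[c_L\Big(\frac{m^2}{k\theta^2}+R\Big)\Big].$$

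*Proof.* See Appendix D. ∎

Hence the worst-case copy complexity at resolution $\theta$ is

$$\Theta\Big(\frac{n+\ln(1/\epsilon)}{\theta}\Big).$$

At this value of $k$, and for $\theta\ll1/m$, the $k$-fold powers of two states at angle $\theta$ have fidelity close to $1$. The learner therefore classifies at a scale that it cannot resolve in any individual example.

The term $R$ in the exponent is needed even when the states are described classically. The term $m^2/(k\theta^2)$ is the price of having few copies. It is of order $m/\theta$ at the threshold, and it is $O(R)$ once $k\ge m^2/(R\theta^2)$.

## 6 Discussion of Finite Domains

On a finite domain, the scaling $1/\theta$ holds with a number of copies that depends on neither $n$ nor $\epsilon$.

**Proposition 3.** *Let $\mathcal X$ consist of $N$ states with pairwise angles at least $\theta$, where $0<\theta<\pi/2$. Every class on $\mathcal X$ satisfies*

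$$k_{\mathcal C}(\epsilon,\delta)\le\Big\lceil\frac{\ln4N}{2\theta}\Big\rceil .$$

*For $\theta\le1/100$ and $N\ge\theta^{-2}$, some class on at most $N$ such states has $k_{\mathcal C}(\epsilon,\delta)>\ln N/(16\theta\ln(1/\theta))$.*

*Proof.* Let $k$ be the stated upper bound. For $x\in\mathcal X$, define

$$q_x(\psi)=\frac{T_{2k}(|\langle x|\psi\rangle|/\cos\theta)}{T_{2k}(1/\cos\theta)}\in\mathcal P_k .$$

Since $\operatorname{arcosh}(1/\cos\theta)=\int_0^\theta\sec u\,du\ge\theta$, the denominator is at least $e^{2k\theta}/2\ge2N$. The matrix $(q_x(x'))_{x,x'\in\mathcal X}$ has unit diagonal, and its other entries have modulus at most $1/(2N)$. It is therefore invertible, so the indicator of each point of $\mathcal X$ is the restriction of an element of $\mathcal P_k$.

It follows that each number $D(x)c(x)$ is the mean of an observable on one example. Estimate all of them to within $\epsilon/(3N)$, and predict $1$ where the estimate exceeds $\epsilon/(2N)$. Errors occur only at points of mass less than $\epsilon/N$.

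For the lower bound, apply Lemma 5(a) of Appendix D with $n-1=\lfloor\ln N/(2\ln(1/\theta))\rfloor$. ∎

This reduces the $O(\theta^{-2}\ln N)$ copies of [8, Proposition 8] to $O(\theta^{-1}\ln N)$, which is optimal up to a factor $O(\ln(1/\theta))$ in the stated range. The larger number of copies in [8] also yields the classical number of examples, which Proposition 3 does not claim.

## 7 Conclusions

We have characterized the classes of functions of finite-dimensional pure states that can be PAC-learned from examples with many copies, and all of them are finite. For each such class, Siciak's extremal function determines the threshold at which the sample complexity passes from infinite to polynomial. In the worst case, the threshold is linear in the inverse resolution, and approaching it costs exponentially many examples. Three questions remain open: the optimal degree of the polynomial in Theorem 2(ii), the logarithmic gap in Proposition 3, and the characterization of learnability in infinite dimension.

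## Appendix A: Proof of Theorem 2

We begin with a duality lemma. It hides a disputed state inside the two sets on which the concepts agree.

**Lemma 1.** *Let $c\ne c'$ and $x\in E(c,c')$, and suppose that $\Phi_k(A_y(c,c'),x)<1/\epsilon-1$ for both $y$. For every $x'$ with $c(x')\ne c'(x')$, there are finitely supported $D,D'$ such that $(D,c)$ and $(D',c')$ are incompatible and*

$$\big\|\sigma^c_{D,k}-\sigma^{c'}_{D',k}\big\|_1\le2\big\|P_{x'}^{\otimes k}-P_x^{\otimes k}\big\|_1 .$$

*Consequently, $t^{(k)}_{\mathcal C}(\epsilon,\delta)=\infty$ for every class containing $c$ and $c'$.*

*Proof.* Write $A_y=A_y(c,c')$, and choose $M$ with $\max_y\Phi_k(A_y,x)<M<1/\epsilon-1$. Let $Q_y$ be the convex hull of $\{\pm P_\psi^{\otimes k}:\psi\in A_y\}$.

The operator $P_x^{\otimes k}/\Phi_k(A_y,x)$ lies in the closure of $Q_y$. Otherwise, a separating hyperplane would give $p\in\mathcal P_k$ with $|p|\le1$ on $A_y$ and $p(x)>\Phi_k(A_y,x)$. Since $Q_y$ is convex and symmetric, $0$ is in its relative interior, and so $P_x^{\otimes k}/M\in Q_y$. Hence there is a finitely supported signed measure $\nu_y=\nu_y^+-\nu_y^-$ on $A_y$ with

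$$\int P_\psi^{\otimes k}\,d\nu_y(\psi)=P_x^{\otimes k},\qquad\|\nu_y\|\le M,$$

where $\|\cdot\|$ is the total variation norm. Taking traces shows that $\nu_y^\pm$ has mass $(\|\nu_y\|\pm1)/2$.

By symmetry, assume $c(x')=0$ and $c'(x')=1$. With $\mathbf 1_{x'}$ the unit mass at $x'$, define

$$D=\frac{\mathbf 1_{x'}+\nu_0^-+\nu_1^+}{z},\qquad D'=\frac{\mathbf 1_{x'}+\nu_0^++\nu_1^-}{z},\qquad z=1+\frac{\|\nu_0\|+\|\nu_1\|}2<\frac1\epsilon .$$

Both are probability distributions that give mass more than $\epsilon$ to $x'$, so the pairs are incompatible. Comparing the two labels separately gives

$$\sigma^c_{D,k}-\sigma^{c'}_{D',k}=\frac1z\big(P_{x'}^{\otimes k}-P_x^{\otimes k}\big)\otimes\big(|0\rangle\langle0|-|1\rangle\langle1|\big),$$

which proves the bound. The last assertion follows from (2) by taking $x'$ arbitrarily close to $x$. ∎

*Proof of Theorem 2(i).* Suppose $t^{(k)}_{\mathcal C}(\epsilon,\delta)<\infty$. By Lemma 1, all $c\ne c'$ and $x\in E(c,c')$ satisfy

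$$\frac1\epsilon-1\le\max_y\Phi_k(A_y,x)\le\exp\big(k\max_yV_{A_y}(x)\big).$$

Taking the infimum gives the inequality. The class is learnable and $\ln(1/\epsilon-1)>0$, so $\Gamma_{\mathcal C}>0$. ∎

*Proof of Theorem 2(ii).* By Theorem 1, $\mathcal C$ is finite and $\theta_{\mathcal C}>0$. We divide the domain into cells and, on each cell, run a tournament between the concepts, as is customary in hypothesis selection [15].

*The cells.* Fix a pair $c\ne c'$. For each $x\in E(c,c')$, the inequality $g<\Gamma_{\mathcal C}$ provides a label $y$, a degree $j\ge1$ and $q\in\mathcal P_j$ with $|q|\le1$ on $A_y(c,c')$ and $q(x)>e^{gj}$. Finitely many of the open sets $\{q>e^{gj}\}$ cover the compact set $E(c,c')$.

Collect these open sets over all pairs. Together with the concepts, they generate a partition of $\mathcal X$ into $L$ Borel cells, on each of which every concept is constant.

A *match* consists of a cell $U$ and an unordered pair of concepts that differ on $U$. By construction, we can assign to each match a triple $(y,j,q)$ with $|q|\le1$ on $A_y(c,c')$ and $q\ge e^{gj}$ on $U$. We name the two concepts so that $c=y$ on $U$, and put

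$$G_+=\{c=y,\ c'\ne y\}\supseteq U,\qquad G_-=\{c\ne y,\ c'=y\}.$$

A point of $G_+$ and a point of $G_-$ form an ambiguous set, so their angle is at least $\theta_{\mathcal C}$. By the Stone–Weierstrass theorem, some polynomial $u$ satisfies $u\ge1$ on $G_+$ and $u\le0$ on $G_-$. Let $M\ge1$ bound $|u|$ on $S(\mathcal H)$ for all matches. None of these choices depends on $\epsilon$ or $\delta$.

*The tests.* For each match, set

$$r=\Big\lceil\frac{\ln(4ML/\epsilon)}{2gj}\Big\rceil,\qquad p=u\,q^{2r},\qquad W=\mathbb E\big[p(\psi)\,\mathbb 1\{\text{the label of }\psi\text{ is }y\}\big].$$

The degree of $p$ is at most $g^{-1}\ln(1/\epsilon)+O(1)$. Moreover,

$$|p|\le M\text{ on }A_y,\qquad p\ge0\text{ on }G_+,\qquad p\le0\text{ on }G_-,\qquad p\ge\frac{4ML}\epsilon\text{ on }U .$$

If the target is $c'$, the states with label $y$ form $A_y\cup G_-$, so $W\le M$. If the target is $c$, they form $A_y\cup G_+$, so $W\ge3M$ whenever $D(U)\ge\epsilon/L$.

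Let $H_u$ and $H_q$ be observables representing $u$ and $q$. Then $W$ is the mean of $H_u\otimes H_q^{\otimes2r}\otimes|y\rangle\langle y|$, whose norm is $\epsilon^{-O(1)}$. Use a separate batch of examples for each of the finitely many matches. By Hoeffding's inequality, $\epsilon^{-O(1)}\ln(1/\delta)$ examples give estimates with $|\hat W-W|\le M/2$ for all matches, with probability at least $1-\delta$. Declare $c$ the winner if $\hat W>2M$, and $c'$ otherwise.

*The hypothesis.* On each cell $U$, output the label of a concept that loses no match at $U$, or $0$ if there is none. Two such concepts agree on $U$, since otherwise they would have played each other. If the estimates are accurate, the target loses no match on any cell of mass at least $\epsilon/L$. The remaining cells have total mass at most $\epsilon$. ∎

The limit in Theorem 2 follows from (i) and (ii) by letting $g$ increase to $\Gamma_{\mathcal C}$.

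## Appendix B: Proof of Proposition 1

The following bound is also used in Appendix D.

**Lemma 2.** *Let $e_0,e_1$ be orthonormal, and let $\psi_s=\cos s\,e_0+\sin s\,e_1$ for $|s|\le\pi/2$. Let $0\le\alpha<\beta\le1$, and suppose that $A$ contains every $\psi_s$ with $\alpha<\sin^2s<\beta$. Then, for all other $s$,*

$$V_A(\psi_s)\le v(s):=\operatorname{arcosh}\frac{|2\sin^2s-\alpha-\beta|}{\beta-\alpha}.$$

*Proof.* Let $p\in\mathcal P_k$ with $|p|\le1$ on $A$. The function $\frac12(p(\psi_s)^2+p(\psi_{-s})^2)$ is a form of degree $4k$ in $(\cos s,\sin s)$ that is even in $\sin s$. It is therefore a polynomial of degree at most $2k$ in $\sin^2s$, and this polynomial is bounded by $1$ on $[\alpha,\beta]$.

By Chebyshev's extremal property [16], a polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ has modulus at most $T_j(|z|)\le e^{j\operatorname{arcosh}|z|}$ at each real $z$ with $|z|\ge1$. Hence $|p(\psi_s)|\le\sqrt2\,e^{kv(s)}$. Applying this to $p^r$ and letting $r\to\infty$ removes the factor $\sqrt2$. ∎

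*Proof of Proposition 1.* Write $f(\psi)=|\langle0|\psi\rangle|^2$ and $\gamma=b-a$. Then

$$A_0=\{f<a\},\qquad A_1=\{f\ge b\},\qquad E=\{a\le f\le b\}.$$

Every ambiguous set meets both $A_0$ and $A_1$, so $\theta_{\mathcal C}>0$ and Theorem 2 applies.

Up to a phase, each $x\in E$ has the form $\sqrt{f(x)}\,|0\rangle+\sqrt{1-f(x)}\,e$ with $e\perp|0\rangle$. Apply Lemma 2 to the basis $(e,|0\rangle)$ with the interval $(0,a)$, and to the basis $(|0\rangle,e)$ with the interval $(0,1-b)$. This gives

$$V_{A_0}(x)\le\operatorname{arcosh}\Big(\frac{2f(x)}a-1\Big),\qquad V_{A_1}(x)\le\operatorname{arcosh}\Big(\frac{2(1-f(x))}{1-b}-1\Big).$$

The polynomials $T_k(2f/a-1)$ and $T_k(2(1-f)/(1-b)-1)$, with $k\to\infty$, show that both bounds are equalities. The first increases with $f(x)$ and the second decreases, and they coincide at $f(x)=a/(1-\gamma)\in[a,b]$. Therefore

$$\Gamma_{\mathcal C}=\operatorname{arcosh}\frac{1+\gamma}{1-\gamma}=2\operatorname{artanh}\sqrt\gamma .\qquad∎$$

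## Appendix C: Proof of Proposition 2

Suppose that $x\in E\cap Z(A_0)\cap Z(A_1)$ for some pair of concepts, and fix $k$. Since $x\in Z(A_y)$, the value $p(x)$ depends only on the restriction of $p\in\mathcal P_k$ to $A_y$. It is thus a linear functional on a finite-dimensional normed space, so $\Phi_k(A_y,x)<\infty$ for both $y$. By Lemma 1, $k$ copies do not suffice for small $\epsilon$, and neither do fewer. As $k$ was arbitrary, the copy complexity is unbounded.

Conversely, suppose that all the intersections are empty. For each pair and each $x\in E(c,c')$, there are a label $y$ and a polynomial $q$ that vanishes on $A_y$ and has $q(x)>1$. Repeat the proof of Theorem 2(ii) with the open sets $\{q>1\}$ and with

$$p=\frac{4ML}\epsilon\,u\,q^2 .$$

This polynomial satisfies the same four inequalities, and its degree does not depend on $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

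All implied constants in this appendix are absolute. Note that $R\ge m$. By (1) and the inequality $(n-1)\ln(m/(n-1))\le m$,

$$\ln s_k=O(R)\qquad\text{whenever }k=O(m/\theta^2).\tag{4}$$

### D.1 Upper bound

We first construct a localized polynomial kernel of Jackson type [16], keeping track of the dimension.

**Lemma 3.** *For $0<\rho,\eta<1$, there is a kernel $K(\psi,\phi)\ge0$, which is a polynomial in $|\langle\psi|\phi\rangle|^2$ of degree $O((n+\ln(1/\eta))/\rho)$, such that for every $\psi$*

$$\int K(\psi,\phi)\,d\phi=1,\qquad\int_{\angle(\psi,\phi)\ge\rho}K(\psi,\phi)\,d\phi\le\eta .$$

*Proof.* Let $a=\lceil8/\sin\rho\rceil$ and $b=\max\{2(n-1),\lceil\log_2(1/\eta)\rceil\}$. With $r=\angle(\psi,\phi)$, put

$$K_0=\Big(\frac{\sin ar}{a\sin r}\Big)^{2b}.$$

This is a polynomial of degree $(a-1)b$ in $\cos^2r$. Under the Haar measure, $u=\sin^2r$ has distribution function $u^{n-1}$.

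If $\sin r\le1/a$, then $ar\le\pi/2$, so $\sin ar\ge\frac2\pi a\sin r$ and $K_0\ge4^{-b}$. Hence $\int K_0\,d\phi\ge4^{-b}a^{-2(n-1)}$. With $u_0=\sin^2\rho$, we also have

$$\int_{r\ge\rho}K_0\,d\phi\le a^{-2b}(n-1)\int_{u_0}^\infty u^{n-2-b}\,du\le a^{-2b}u_0^{\,n-1-b}.$$

The ratio of the two integrals is at most $4^b(a^2u_0)^{-(b-n+1)}\le4^b\,64^{-b/2}=2^{-b}\le\eta$. Normalizing $K_0$ gives $K$. ∎

Next, we estimate polynomials using the covariant measurement $\{s_kP_\phi^{\otimes k}d\phi\}$ of [17]. On input $|\psi\rangle^{\otimes k}$, a function $f$ of the outcome has mean

$$\mathcal Bf(\psi)=s_k\int|\langle\psi|\phi\rangle|^{2k}f(\phi)\,d\phi .$$

The operator $\mathcal B$ is the Berezin transform. Its eigenvalues are known [18], and we include the short computation.

**Lemma 4.** *Let $\ell\ge n$ and $k\ge2\ell$. For each $p\in\mathcal P_\ell$ with $|p|\le1$, there is a function $\tilde p$ with $\mathcal B\tilde p=p$ and $\mathcal B(\tilde p^2)\le s_ke^{8\ell^2/k}$ everywhere.*

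*Proof.* Let $f_\chi(\phi)=|\langle\chi|\phi\rangle|^2$. The functions $f_\chi^j$ span $\mathcal P_j$, because an observable can be projected onto the real span of the operators $P_\chi^{\otimes j}$ without changing its polynomial.

The operator $s_{k+j}\int P_\phi^{\otimes(k+j)}d\phi$ is the projector onto the symmetric subspace, which is the average of all permutations of the factors. Taking its expectation in $|\psi\rangle^{\otimes k}|\chi\rangle^{\otimes j}$ gives, for $j\le\ell$,

$$\mathcal B(f_\chi^j)=\frac{s_k}{s_{k+j}}\binom{k+j}j^{-1}\sum_{i=0}^j\binom ki\binom ji f_\chi^i .$$

Thus $\mathcal B$ preserves each $\mathcal P_j$, and acts on $\mathcal P_j/\mathcal P_{j-1}$ as multiplication by the leading coefficient $\beta_j$. This coefficient satisfies

$$\frac1{\beta_j}=\prod_{i=1}^j\frac{k+n-1+i}{k-j+i}\le\exp\frac{j(j+n-1)}{k-j}\le e^{4\ell^2/k}.$$

Since $\mathcal B$ is self-adjoint on $L^2(d\phi)$, its inverse on $\mathcal P_\ell$ has norm at most $e^{4\ell^2/k}$. Take $\tilde p=\mathcal B^{-1}p$, and use $\mathcal B(\tilde p^2)\le s_k\|\tilde p\|_2^2$. ∎

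*Proof of Theorem 3(ii).* Let $\rho=\theta/7$, and take a maximal set $z_1,\dots,z_L\in S(\mathcal H)$ with pairwise angles at least $\rho$. Partition $\mathcal X$ into Borel sets $U_i\subseteq B(z_i,\rho)$. The balls $B(z_i,\rho/2)$ are disjoint. Comparing volumes shows that $L=e^{O(R)}$, and that no state lies in more than $J=5^{2(n-1)}$ of the balls $B(z_i,2\rho)$.

The set $N_i=\mathcal X\cap B(z_i,3\rho)$ has diameter less than $\theta$. Hence $\mathcal C$ has at most one non-constant restriction to it. Call this restriction $g_i$, and put $g_i=0$ if there is none. Set

$$\lambda=\frac\epsilon{6J},\qquad\eta=\lambda^2,\qquad\xi=\frac{\epsilon\lambda}{12L},\qquad p_i(\psi)=\int_{B(z_i,2\rho)}K(\psi,\phi)\,d\phi,$$

with $K$ from Lemma 3. As $\ln(1/\eta)=O(m)$, every $p_i$ lies in $\mathcal P_\ell$ for some $\ell=\Theta(m/\theta)$ with $\ell\ge n$. We have $0\le p_i\le1$ everywhere, and for $\psi\in\mathcal X$,

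$$p_i(\psi)\ge\tfrac12\ \text{ if }\psi\in U_i,\qquad\sum_ip_i(\psi)\le J,\qquad\sum_{i:\ \psi\notin N_i}p_i(\psi)\le J\eta .\tag{5}$$

*Estimation.* Let $w_{i,y}=\mathbb E[p_i(\psi)\mathbb 1\{c(\psi)=y\}]$, where $c$ is the target. Choose $c_U$ large enough that $k\ge2\ell$. If $k$ exceeds $k_1=\max\{2\ell,\lceil m/\theta^2\rceil\}$, discard copies until $k=k_1$. This does not affect the claimed bound, because $\ell^2/k_1=O(R)$. We may therefore use (4).

Apply the covariant measurement to every example. By Lemma 4, $\tilde p_i(\text{outcome})\,\mathbb 1\{\text{label}=y\}$ has mean $w_{i,y}$ and second moment at most $s_ke^{8\ell^2/k}$. Using medians of means,

$$t=O\Big(s_ke^{8\ell^2/k}\,\xi^{-2}\ln\frac{2L}\delta\Big)\le\exp\Big[O\Big(\frac{m^2}{k\theta^2}+R\Big)\Big]\ln\frac1\delta$$

examples give estimates with $|\hat w_{i,y}-w_{i,y}|\le\xi$ for all $i$ and $y$, with probability at least $1-\delta$.

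*The hypothesis.* If $\hat w_{i,1-y}<\lambda\hat w_{i,y}$ for some $y$, predict one such $y$ throughout $U_i$. Otherwise, predict according to $g_i$ on $U_i$.

On a cell of the first kind, (5) bounds the error by $2w_{i,1-y}\le2\lambda w_{i,y}+4\xi$. The terms $w_{i,y}$ of these cells sum to at most $J$.

On a cell of the second kind, there is no error unless $c$ is constant on $N_i$, say equal to $y$. In that case the error is at most

$$D(U_i)\le2w_{i,y}\le\frac{2w_{i,1-y}}\lambda+\frac{4\xi}\lambda .$$

Only states outside $N_i$ contribute to $w_{i,1-y}$, so by (5) the terms $w_{i,1-y}$ of these cells sum to at most $J\eta$.

The total error is therefore at most $2\lambda J+2J\eta/\lambda+4L\xi/\lambda=\epsilon$. ∎

### D.2 Lower bounds

We say that a class $\{c,c'\}$ is *hidden at order $\ell$* if there are finitely supported $D,D'$ such that $(D,c)$ and $(D',c')$ are incompatible and $\sigma^c_{D,\ell}=\sigma^{c'}_{D',\ell}$. By (2), such a class cannot be learned to accuracy $\epsilon$ with $\ell$ or fewer copies. Part (a) below extends the four-state example of [8, Proposition 3].

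**Lemma 5.** *Let $\theta\le1/100$. In each of the following cases, some class of two concepts with $\theta_{\mathcal C}\ge\theta$ is hidden at order $\ell$.*

*(a) $\ell\le(n-1)/(4\theta)$ and $\epsilon<1/2$. The domain can be taken to consist of $\lceil\theta^{-2(n-1)}\rceil$ states with pairwise angles at least $\theta$.*

*(b) $\ell\le\ln(1/\epsilon)/(6\theta)$ and $\epsilon\le1/8$.*

*Proof.* (a) The balls of radius $\theta$ around a maximal $\theta$-separated set cover $S(\mathcal H)$. That set therefore has at least $\theta^{-2(n-1)}$ elements, and contains a domain $\mathcal X$ of the stated size. By (1) and $e(\theta+1/4)<1$, we have $s_\ell^2<|\mathcal X|$. The Hermitian operators on the symmetric subspace form a real space of dimension $s_\ell^2$, so there are real weights with

$$\sum_{x\in\mathcal X}w_xP_x^{\otimes\ell}=0,\qquad\sum_{x\in\mathcal X}|w_x|=1 .$$

Put $c(x)=\mathbb 1\{w_x>0\}$, $c'=1-c$ and $D(x)=D'(x)=|w_x|$. The linear relation makes the two example states equal. The errors of any hypothesis with respect to $c$ and $c'$ sum to $1$, so the pairs are incompatible.

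(b) Let $x=|0\rangle$ and, for $y\in\{0,1\}$,

$$A_y=\big\{\cos s\,|0\rangle+\mathrm i^y\sin s\,|1\rangle:\ 2\theta\le|s|\le\tfrac\pi2-2\theta\big\}.$$

On $\mathcal X=A_0\cup A_1\cup\{x\}$, let $c$ and $c'$ be the indicators of $A_1$ and $A_1\cup\{x\}$. Every ambiguous set meets both $A_0$ and $A_1$. States of these two sets, with parameters $s$ and $s'$, have fidelity $\frac12(1+\cos2s\cos2s')\le\cos^22\theta$. Hence $\theta_{\mathcal C}\ge2\theta$.

Lemma 2 gives $V_{A_y}(x)\le\operatorname{arcosh}(1/\cos4\theta)\le5\theta$. Therefore

$$\Phi_\ell(A_y,x)\le e^{5\theta\ell}\le\epsilon^{-5/6}<\frac1\epsilon-1,$$

and Lemma 1 with $x'=x$ completes the proof. ∎

*Proof of Theorem 3(i).* If $\ell\le m/(10\theta)$, then at least one case of Lemma 5 applies, since otherwise $4\theta\ell+6\theta\ell>m$. Take $\ell=k$. ∎

*Proof of Theorem 3(iii).* We give one class for each term in the exponent.

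First, take all concepts on the domain of Lemma 5(a), so that $d\ge\theta^{-2(n-1)}$. For $\epsilon\le1/8$ and $\delta\le1/100$, a classical learner needs at least $(d-1)/(32\epsilon)$ examples [3]. As observed in [8], this bound also applies here, because quantum examples can be simulated from classical descriptions. Since $\theta^{-(n-1)}\ge100$, we obtain

$$\ln t\ge R.\tag{6}$$

This settles the case $k>m/\theta^2$, in which $m^2/(k\theta^2)<m\le R$.

Now let $k\le m/\theta^2$, and take from Lemma 5 a class hidden at order $\ell=\lfloor m/(10\theta)\rfloor$. Define

$$\mu_y=D|_{\{c=y\}}-D'|_{\{c'=y\}},\qquad\Delta_y=\int P_\psi^{\otimes k}\,d\mu_y(\psi).$$

Each signed measure $\mu_y$ annihilates $\mathcal P_\ell$, and $\|\mu_0\|+\|\mu_1\|\le2$. The Hilbert–Schmidt norm of $\Delta_y$ satisfies

$$\|\Delta_y\|_2^2=\iint|\langle\psi|\phi\rangle|^{2k}\,d\mu_y(\psi)\,d\mu_y(\phi).$$

We truncate the Chebyshev expansion of the integrand, following [19]. If $Y$ is a sum of $2k$ independent uniform signs, then $\cos^{2k}\alpha=\mathbb E\cos(Y\alpha)$, so $z^{2k}=\mathbb E\,T_{|Y|}(z)$ on $[-1,1]$. Since $Y$ is even, the terms with $|Y|\le2\ell$ are polynomials of degree at most $\ell$ in $z^2$, and they integrate to zero. By Hoeffding's inequality, the remaining terms sum to at most $\mathbb P(|Y|>2\ell)\le2e^{-\ell^2/k}$ in absolute value. Hence

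$$\|\Delta_y\|_2\le\sqrt2\,\|\mu_y\|\,e^{-\ell^2/(2k)}.$$

Each $\Delta_y$ has rank at most $s_k$, so

$$\big\|\sigma^c_{D,k}-\sigma^{c'}_{D',k}\big\|_1=\sum_y\|\Delta_y\|_1\le2\sqrt{2s_k}\,e^{-\ell^2/(2k)} .$$

By (2) and (4), this class requires

$$\ln t\ge\frac{\ell^2}{2k}-O(R).\tag{7}$$

Since $\ell=\Theta(m/\theta)$, the larger of the bounds (6) and (7) is $\Omega\big(m^2/(k\theta^2)+R\big)$. ∎
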